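# AN ELEMENTARY PROOF OF THE GLOBAL CONVERGENCE OF ALTERNATING LEAST SQUARES FOR RANK-ONE TENSOR APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chu showed that, for almost all real tensors, the normalized factors generated by the alternating least squares method for rank-one approximation converge from every starting point at which the method is defined. The standard proofs rest either on the generic nondegeneracy of stationary points or on the Łojasiewicz gradient inequality. This note gives a short, self-contained proof that uses neither. Its tools are Householder reflections and the fact, obtained by counting monomials, that $m+1$ polynomials in $m$ variables satisfy a polynomial relation. The proof applies to all tensors outside the zero set of one nonzero polynomial. An appendix uses the same count to recover Uschmajew's extension of the convergence theorem to every real tensor.

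**Key words.** rank-one tensor approximation, alternating least squares, global convergence, Householder reflection, algebraic dependence

**AMS subject classifications.** 15A69, 65K05, 90C26

## 1. Introduction.

Let $T\in\mathbb R^{I_1\times\cdots\times I_k}$ be a real tensor of order $k\ge2$. A rank-one approximation to $T$ has the form

$$\lambda\,\mathbf u^{(1)}\otimes\cdots\otimes\mathbf u^{(k)},$$

with a scalar $\lambda$ and unit vectors $\mathbf u^{(\ell)}\in\mathbb R^{I_\ell}$. The alternating least squares (ALS) method, also known as the high-order power method (HOPM), improves such an approximation one factor at a time. Its objective values are monotone and therefore converge. Convergence of the factors is harder. The main theorem of Wang and Chu [14, Theorem 3.6] states that, for almost all $T$, every factor converges whenever the iteration is defined.

Two routes to this theorem are well established. The first shows that the stationary points of a generic tensor are isolated. In [14] this is argued by block elimination on a Jacobian together with Sard's theorem, and alternatively by parameter continuation for complex polynomial systems. One may instead invoke the Morse-theoretic nondegeneracy theorem of Hu and Li [9] (see also [8]), or the count of singular vector tuples that Friedland and Ottaviani [7] obtain from vector bundles. The second route, due to Uschmajew [13], covers every tensor. It verifies the hypotheses of an abstract convergence theorem [1], and its depth lies in the Łojasiewicz gradient inequality on which that theorem depends. In a different direction, Espig and Khachatryan [6] study convergence and its rates through a detailed analysis of multilinear recursions for the factors.

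Our purpose is to give a short proof that relies on none of these results. The argument has three steps.

1. The increments of the iteration tend to zero, and its cluster points are stationary.
2. If $T$ has $N$ entries, then $T$ and any one of its stationary points can be described together by $N$ parameters. Each parameter of the stationary point therefore satisfies a polynomial equation with coefficients depending only on $T$. For generic $T$, this leaves finitely many stationary points.
3. A sequence with vanishing increments that approaches a finite set converges.

The outline is that of [14]. Item 1 is known from [11, 13, 14], item 3 is a classical observation associated with Ostrowski [12], and both are reproved below. The simplification is in item 2, which carries the difficulty. We adapt a parametrization that Draisma and Horobeț [5, section 3.2] used to compute the average number of stationary points by integrating its Jacobian. Once the parametrization is made polynomial, a count of monomials gives finiteness. There is no need to form a Jacobian or Hessian, to prove nondegeneracy, or to use Sard's theorem or the dimension theory of varieties.

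Section 2 fixes the notation and proves the counting lemma. Section 3 proves the theorem of Wang and Chu in full. The appendix is not needed for that proof. It shows that the convergence theorem of [13] for all tensors also follows from the counting lemma, by a somewhat longer argument. Both convergence statements are known, and our contribution lies in the proofs. We do not address the rates obtained in [6, 9, 13].

## 2. Preliminaries.

All norms and inner products are Euclidean (Frobenius for tensors), and all polynomials have real coefficients. Standard basis vectors are denoted by $\mathbf e_i$.

### 2.1. Stationary points.

Write $\mathbf u=(\mathbf u^{(1)},\ldots,\mathbf u^{(k)})\in\mathbb R^n$, where $n=I_1+\cdots+I_k$. Let $M$ be the compact set on which all $k$ blocks are unit vectors. Best rank-one approximation amounts to maximizing over $M$ the multilinear form

$$\lambda(\mathbf u):=\langle T,\mathbf u^{(1)}\otimes\cdots\otimes\mathbf u^{(k)}\rangle .$$

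Its partial gradient $\nabla^{(\ell)}\lambda(\mathbf u)$ does not depend on $\mathbf u^{(\ell)}$, and

$$\langle\nabla^{(\ell)}\lambda(\mathbf u),\mathbf h\rangle=\langle T,\mathbf u^{(1)}\otimes\cdots\otimes\mathbf h\otimes\cdots\otimes\mathbf u^{(k)}\rangle, \tag{2.1}$$

with $\mathbf h$ in position $\ell$. The projected gradient $\mathbf g$ is the polynomial map with blocks

$$\mathbf g^{(\ell)}(\mathbf u):=\nabla^{(\ell)}\lambda(\mathbf u)-\lambda(\mathbf u)\,\mathbf u^{(\ell)} . \tag{2.2}$$

A point $\mathbf u\in M$ is *stationary* if $\mathbf g(\mathbf u)=0$.

### 2.2. ALS method.

One sweep of the method takes $\mathbf u_{[p]}\in M$ to $\mathbf u_{[p+1]}\in M$ by the successive updates

$$\mathbf u^{(\ell)}\leftarrow\frac{\nabla^{(\ell)}\lambda(\mathbf u)}{\|\nabla^{(\ell)}\lambda(\mathbf u)\|},\qquad \ell=1,\ldots,k, \tag{2.3}$$

each using the newest values of the other blocks. This is Algorithm 1 of [14]. We call the starting point *admissible* if $\nabla^{(1)}\lambda(\mathbf u_{[0]})\neq0$, which says only that the first update is defined. Taking $\mathbf u_{[0]}\in M$ loses no generality, since the first block is overwritten and positive rescaling of the others does not affect later iterates.

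### 2.3. Algebraic dependence.

We shall use the following classical fact.

**Lemma 2.1.** *For any polynomials $f_0,\ldots,f_m$ in $m$ variables, there is a nonzero polynomial $P$ such that $P(f_0,\ldots,f_m)\equiv0$.*

*Proof.* Let $e$ bound the degrees of the $f_i$. The $(D+1)^{m+1}$ products $f_0^{a_0}\cdots f_m^{a_m}$ with $0\le a_i\le D$ have degree at most $(m+1)eD$. They thus lie in a vector space of dimension at most $((m+1)eD+1)^m$. For large $D$ they are linearly dependent, and a dependence relation supplies the coefficients of $P$. □

## 3. Global convergence.

We now carry out the three steps listed in the introduction.

### 3.1. Vanishing increments.

Put $\lambda_p:=\lambda(\mathbf u_{[p]})$ and $\delta_p:=\|\mathbf u_{[p+1]}-\mathbf u_{[p]}\|$. Let $L$ be a Lipschitz constant for $\mathbf g$ on $M$.

**Lemma 3.1.** *For any $T$ and any admissible starting point, all updates are defined, and there is $c>0$ such that*

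$$\lambda_{p+1}-\lambda_p\ge c\,\delta_p^2,\qquad \|\mathbf g(\mathbf u_{[p]})\|\le kL\,\delta_p\qquad(p\ge0). \tag{3.1}$$

*Consequently $\delta_p\to0$, and every cluster point of $\{\mathbf u_{[p]}\}$ is stationary.*

*Proof.* Suppose that an update of block $\ell$ takes $\mathbf v$ to $\mathbf v_+$. By (2.1) and (2.3),

$$\lambda(\mathbf v_+)=\|\nabla^{(\ell)}\lambda(\mathbf v)\|>0,\qquad \nabla^{(\ell)}\lambda(\mathbf v_+)=\nabla^{(\ell)}\lambda(\mathbf v)=\lambda(\mathbf v_+)\,\mathbf v_+^{(\ell)}.$$

Since $\lambda(\mathbf v_+)>0$, no partial gradient vanishes at $\mathbf v_+$, so the next update is defined. Moreover, $\mathbf g^{(\ell)}(\mathbf v_+)=0$ and

$$\lambda(\mathbf v_+)-\lambda(\mathbf v)=\lambda(\mathbf v_+)\bigl(1-\langle\mathbf v_+^{(\ell)},\mathbf v^{(\ell)}\rangle\bigr)=\tfrac12\lambda(\mathbf v_+)\|\mathbf v_+-\mathbf v\|^2. \tag{3.2}$$

Thus $\lambda$ never decreases. Let $c$ be half its value after the very first update. Summing (3.2) over a sweep gives the first inequality in (3.1). Every point $\mathbf v_+$ of that sweep is within $\delta_p$ of $\mathbf u_{[p]}$, so $\|\mathbf g^{(\ell)}(\mathbf u_{[p]})\|\le L\delta_p$ for each $\ell$. This gives the second inequality. As $\lambda$ is bounded on $M$, it follows that $\delta_p\to0$ and $\mathbf g(\mathbf u_{[p]})\to0$. □

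### 3.2. Finitely many stationary points.

For a vector $\mathbf w$ with first entry $1$, put

$$H(\mathbf w):=\|\mathbf w\|^2I-2\mathbf w\mathbf w^\top .$$

This matrix is polynomial in $\mathbf w$, and $H(\mathbf w)/\|\mathbf w\|^2$ is a Householder reflection. Every unit vector $\mathbf x$ is, up to sign, the first column of such a reflection. Indeed, choose the sign so that $x_1\le0$ and take $\mathbf w=(\mathbf e_1-\mathbf x)/(1-x_1)$.

**Theorem 3.2.** *There is a nonzero polynomial $\Delta$ on $\mathbb R^{I_1\times\cdots\times I_k}$ such that every tensor $T$ with $\Delta(T)\ne0$ has finitely many stationary points.*

*Proof.* Let $N=I_1\cdots I_k$ and $d=\sum_\ell(I_\ell-1)$. Let $W$ be the space of tensors $S=[s_{i_1,\ldots,i_k}]$ that vanish at the $d$ positions where exactly one index differs from $1$. Let $\mathbf w=(\mathbf w^{(1)},\ldots,\mathbf w^{(k)})$ range over tuples whose blocks have first entry $1$, and call its remaining entries $y_1,\ldots,y_d$. For $S\in W$, define

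$$\Phi(\mathbf w,S):=\sum_{i_1,\ldots,i_k}s_{i_1,\ldots,i_k}\;H(\mathbf w^{(1)})\mathbf e_{i_1}\otimes\cdots\otimes H(\mathbf w^{(k)})\mathbf e_{i_k}.$$

The $N$ entries of $\Phi$ are polynomials in $d+(N-d)=N$ variables. Applying Lemma 2.1 to these entries together with $y_j$, we obtain nonzero polynomials $P_j(T,y)$ such that

$$P_j(\Phi(\mathbf w,S),y_j)\equiv0,\qquad j=1,\ldots,d. \tag{3.3}$$

Expand each $P_j$ in powers of $y$, select one coefficient that is a nonzero polynomial in $T$, and let $\Delta(T)$ be the product of the selected coefficients.

Now let $\mathbf u$ be a stationary point of $T$. Choose $\mathbf w$ so that the reflections $R_\ell=H(\mathbf w^{(\ell)})/\|\mathbf w^{(\ell)}\|^2$ satisfy $R_\ell\mathbf e_1=\pm\mathbf u^{(\ell)}$. Expand $T$ in the orthonormal basis $\{R_1\mathbf e_{i_1}\otimes\cdots\otimes R_k\mathbf e_{i_k}\}$. If $i_\ell$ is the only index different from $1$, then by (2.1) and stationarity the corresponding coefficient is

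$$\pm\langle\nabla^{(\ell)}\lambda(\mathbf u),R_\ell\mathbf e_{i_\ell}\rangle=\pm\lambda(\mathbf u)\langle R_\ell\mathbf e_1,R_\ell\mathbf e_{i_\ell}\rangle=0 .$$

The array of coefficients therefore belongs to $W$. Dividing it by $\prod_\ell\|\mathbf w^{(\ell)}\|^2$ gives $S\in W$ with $T=\Phi(\mathbf w,S)$. By (3.3), each $y_j$ is a root of $P_j(T,\cdot)$.

If $\Delta(T)\neq0$, none of these univariate polynomials is zero. There are then finitely many possibilities for $\mathbf w$, and $\mathbf w$ determines $\mathbf u$ up to $k$ signs. □

### 3.3. Convergence of the factors.

We can now prove the theorem of Wang and Chu.

**Theorem 3.3.** *Suppose that $\Delta(T)\neq0$. Then, from every admissible starting point, the ALS sequence $\{\mathbf u^{(\ell)}_{[p]}\}$ converges for each $\ell=1,\ldots,k$, and the limits form a stationary point. In particular, this holds for all $T$ outside a closed, nowhere dense set of Lebesgue measure zero.*

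*Proof.* By Theorem 3.2, the set $\mathcal C$ of stationary points is finite. Choose $r>0$ so that distinct points of $\mathcal C$ are at least $3r$ apart. By Lemma 3.1 and the compactness of $M$, for all large $p$ we have $\delta_p<r$ and $\operatorname{dist}(\mathbf u_{[p]},\mathcal C)<r$. The points of $\mathcal C$ nearest to $\mathbf u_{[p]}$ and to $\mathbf u_{[p+1]}$ are then less than $3r$ apart, so they coincide. Thus the nearest point is eventually constant. Since $\operatorname{dist}(\mathbf u_{[p]},\mathcal C)\to0$, it is the limit of the sequence.

The last assertion holds because the zero set of a nonzero polynomial is closed, nowhere dense, and of measure zero. □

## 4. Conclusion.

For generic tensors and admissible starting points, the convergence of rank-one ALS follows from the ascent identity (3.2), one Householder reflection per factor, and a count of monomials. Because the excluded tensors satisfy a nontrivial polynomial equation, the proof covers all three meanings of genericity that appear in [14]: full measure, open and dense, and Zariski open. The limit is a stationary point, but it need not yield a best rank-one approximation.

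## 5. Appendix: The exceptional tensors.

A tensor with $\Delta(T)=0$ may have a continuum of stationary points [14, section 5.4]. We show here that Lemmas 2.1 and 3.1 also lead to Uschmajew's convergence theorem [13], which covers this case. Throughout this section $T$ is arbitrary and fixed.

The plan is to compare the iterates with a curve along which the gradient is smallest on each level set. This idea is due to Kurdyka [10] and is developed in [2, 4]. Such a curve is usually obtained from semialgebraic or o-minimal geometry. We obtain it from Lemma 2.1 and a quadratic penalty. The device of keeping the lowest-order term in a perturbation parameter is familiar from elimination theory; compare [3].

### 5.1. Points of least gradient.

For $t\in\lambda(M)$, let $M_t:=\{\mathbf x\in M:\lambda(\mathbf x)=t\}$.

**Lemma 5.1.** *There is a nonzero polynomial $P(t,y)$ such that, for every $t\in\lambda(M)$, some minimizer $\mathbf x(t)$ of $\|\mathbf g\|$ on $M_t$ satisfies $P(t,x_i(t))=0$ for $i=1,\ldots,n$.*

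*Proof.* For $\mathbf x\in\mathbb R^n$, put

$$G(\mathbf x):=\|\mathbf g(\mathbf x)\|^2,\qquad E(\mathbf x,t):=(\lambda(\mathbf x)-t)^2+\sum_{\ell=1}^k\bigl(\|\mathbf x^{(\ell)}\|^2-1\bigr)^2 .$$

For each $i$, the $n$ entries of $\nabla_{\mathbf x}(G+sE)$ together with $s$, $t$, and $x_i$ are $n+3$ polynomials in the $n+2$ variables $(\mathbf x,s,t)$. Multiplying the $n$ relations given by Lemma 2.1, we obtain one nonzero polynomial $Q$ with

$$Q\bigl(\nabla_{\mathbf x}(G+sE),\,s,\,t,\,x_i\bigr)\equiv0,\qquad i=1,\ldots,n. \tag{5.1}$$

Since $Q$ cannot vanish on a nonempty open set, there are $\mathbf b\in\mathbb R^n$ and $\beta>0$ with $Q(\mathbf b,\beta,\cdot,\cdot)\not\equiv0$. Then $Q(\varepsilon\mathbf b,\beta/\varepsilon,t,y)$ is a Laurent polynomial in $\varepsilon$ that is not identically zero at $\varepsilon=1$. Extracting its lowest term, write

$$Q(\varepsilon\mathbf b,\beta/\varepsilon,t,y)=\varepsilon^{\nu}\bigl(P(t,y)+\varepsilon\widetilde P(\varepsilon,t,y)\bigr), \tag{5.2}$$

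where $\nu$ is an integer, $P$ and $\widetilde P$ are polynomials, and $P\ne0$.

Fix $t\in\lambda(M)$ and a minimizer $\mathbf z$ of $G$ on $M_t$. For $0<\varepsilon\le1$, let $\mathbf x_\varepsilon$ minimize

$$G(\mathbf x)+\frac\beta\varepsilon E(\mathbf x,t)-\varepsilon\langle\mathbf b,\mathbf x\rangle$$

over $\mathbb R^n$. A minimizer exists because $G\ge0$ and $E$ grows at least like $\|\mathbf x\|^4$. Comparison with $\mathbf z$ gives

$$G(\mathbf x_\varepsilon)+\frac\beta\varepsilon E(\mathbf x_\varepsilon,t)\le G(\mathbf z)+\varepsilon\langle\mathbf b,\mathbf x_\varepsilon-\mathbf z\rangle . \tag{5.3}$$

By (5.3) and the growth of $E$, the points $\mathbf x_\varepsilon$ are bounded. Let $\mathbf x(t)$ be a cluster point as $\varepsilon\to0$. Then (5.3) gives $E(\mathbf x(t),t)=0$ and $G(\mathbf x(t))\le G(\mathbf z)$, so $\mathbf x(t)$ minimizes $\|\mathbf g\|$ on $M_t$.

At $\mathbf x_\varepsilon$ we have $\nabla_{\mathbf x}(G+sE)=\varepsilon\mathbf b$ with $s=\beta/\varepsilon$. By (5.1), the expression (5.2) vanishes when $y$ is any coordinate of $\mathbf x_\varepsilon$. Dividing by $\varepsilon^\nu$ and passing to the limit yields $P(t,x_i(t))=0$. □

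### 5.2. Monotone branches.

The next lemma is a standard fact about plane curves.

**Lemma 5.2.** *Let $P(t,y)$ be a nonzero polynomial and let $t_*\in\mathbb R$. There are an interval $J=(t_*-\eta,t_*)$, with $\eta>0$, and finitely many bounded monotone $C^1$ functions on $J$ whose graphs cover the zeros of $P$ in $J\times[-1,1]$.*

*Proof.* It suffices to treat each irreducible factor, so assume that $P$ is irreducible. If $P$ depends only on $t$, choose $J$ free of its roots. If it depends only on $y$, use constant functions.

Otherwise, $P$ divides neither of its partial derivatives $P_t$ and $P_y$. By Gauss's lemma, $P$ and $P_tP_y$ are coprime in $\mathbb R(t)[y]$. Clearing denominators in a Bézout identity gives polynomials $A$, $B$ and a nonzero polynomial $q(t)$ with $AP+BP_tP_y=q(t)$. Choose $J$ so that neither $q$ nor the leading coefficient of $P$ in $y$ vanishes on it.

For $t\in J$, the real roots of $P(t,\cdot)$ are simple and locally bounded. By the implicit function theorem, their number is constant and, listed in increasing order, they are $C^1$ functions of $t$. Their derivatives $-P_t/P_y$ do not vanish, so they are monotone. After shrinking $J$, those that tend to $\pm\infty$ at $t_*$ stay outside $[-1,1]$ and can be discarded, while the others are bounded. □

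### 5.3. Convergence for every tensor.

**Theorem 5.3.** *For every real tensor $T$ and every admissible starting point, $\sum_p\delta_p<\infty$. Hence the ALS iterates converge to a stationary point.*

*Proof.* Let $t_*=\lim\lambda_p$. If some $\lambda_p$ equals $t_*$, then by (3.1) the iterates are eventually constant. Assume therefore that $\lambda_p<t_*$ for all $p$.

Take $P$ and $\mathbf x(t)$ from Lemma 5.1, and apply Lemma 5.2. Let $\Gamma$ be the finite set of curves $\gamma:J\to\mathbb R^n$ each of whose coordinates is one of the resulting functions. These functions are bounded and monotone, so

$$\sigma(t):=\sum_{\gamma\in\Gamma}\|\gamma'(t)\|$$

is integrable on $J$.

The sets $A_\gamma:=\{t\in J\cap\lambda(M):\mathbf x(t)=\gamma(t)\}$ cover $J\cap\lambda(M)$, and each has at most countably many isolated points. On $A_\gamma$ we have $\lambda(\gamma(t))=t$ and $\|\gamma^{(\ell)}(t)\|^2=1$ for all $\ell$. At a nonisolated point of $A_\gamma$, difference quotients within $A_\gamma$ give

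$$\langle\nabla\lambda(\gamma(t)),\gamma'(t)\rangle=1,\qquad\langle\gamma(t),\gamma'(t)\rangle=0 .$$

By (2.2), $\langle\mathbf g(\mathbf x(t)),\gamma'(t)\rangle=1$ there. Thus, for all but countably many $t\in J\cap\lambda(M)$,

$$1\le\|\mathbf g(\mathbf x(t))\|\,\sigma(t). \tag{5.4}$$

Let $p\ge1$ be large enough that $\lambda_p\in J$. Since $\lambda$ is positive throughout the sweep, (3.2) shows that corresponding blocks of $\mathbf u_{[p]}$ and $\mathbf u_{[p+1]}$ have positive inner product. Moving each block along the shorter great-circle arc, or leaving it fixed if it is unchanged, joins these points by a path in $M$ that stays within $\delta_p$ of $\mathbf u_{[p]}$. By (3.1), $\|\mathbf g\|\le C\delta_p$ on this path, where $C=(k+1)L$.

The path meets $M_t$ for every $t\in[\lambda_p,\lambda_{p+1}]$. By minimality, $\|\mathbf g(\mathbf x(t))\|\le C\delta_p$ for all such $t$. Integrating (5.4) and using (3.1), we obtain

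$$c\,\delta_p^2\le\lambda_{p+1}-\lambda_p\le C\delta_p\int_{\lambda_p}^{\lambda_{p+1}}\sigma(t)\,dt .$$

Hence $\delta_p\le (C/c)\int_{\lambda_p}^{\lambda_{p+1}}\sigma(t)\,dt$ for all large $p$, and these bounds have a finite sum. The iterates form a Cauchy sequence, whose limit is stationary by Lemma 3.1. □
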